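\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cox}[The]{Counterexample}
\numberwithin{equation}{section}

\begin{document}

\title{Ultra log-concavity of the number of failures under policies between relevation and replacement, for units with a log-concave density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the whole distribution of the number of failures under a replacement policy with the Poisson distribution that arises under minimal repair. If the lifetimes have a log-concave density, we prove that the ratio of the two mass functions is log-concave, for every time interval. More generally, this holds whenever the failure times form a homogeneous Markov chain with a totally positive transition density of order two. For any system of independent components of this kind, the tail probabilities therefore cross those of any minimal repair or generalized Yule process at most once. The IFR property does not imply the log-concavity, but for ordinary renewal processes a comparison in the convex order holds under the NBU property. For systems of new components with log-concave densities, replaced upon failure, we also show that the Poisson distribution based on the long-run failure rate bounds the shortage probability at every stock level not below its mean.
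\end{abstract}

\section{Introduction}

Under the relevation policy, which goes back to Krakowski (1973), a failed unit is exchanged for a working unit of the same age. If all the units have survival function $\overline F$, this is minimal repair, and the number of failures in $[0,t]$ is Poisson with mean $\Lambda(t)=-\log\overline F(t)$. If each failed unit is exchanged for a new one, the failures form a renewal process, and the distribution of their number is seldom available in closed form.

Belzunce, Mart\'{\i}nez-Riquelme, Mercader and Ruiz (2026) ask which policy produces fewer failures. They show that replacement does, in the usual stochastic order, if the units are NBU, and they give sufficient conditions when the two policies use different units. Often, however, no such order can hold. For instance, two different distributions with the same mean are never stochastically ordered. An engineer who holds $k$ spares then needs to know for which values of $k$ each policy has the smaller probability of shortage. This leads to the following question: What is the shape of the distribution of the number of failures under replacement, relative to a Poisson distribution?

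The classical answers are partial. For IFR units with mean $\mu$, Barlow and Proschan (1964) show that the variance of the number of renewals does not exceed its mean, and that the Poisson distribution with mean $t/\mu$ is a stochastic upper bound as long as $t<\mu$ (see also Barlow and Proschan, 1975). For NBUE units, this Poisson distribution is an upper bound in the increasing convex order for all $t$ (Ross, 1996, Chapter 9). For log-concave densities, the total positivity results of Karlin and Proschan (1960) lead to the ordinary log-concavity of the number of renewals, which is a comparison with the geometric distribution.

Our main result, Theorem \ref{main}, gives log-concavity with respect to the Poisson distribution. If the units have a log-concave density and $P_k$ is the probability of $k$ failures in a given time interval, then
\begin{equation}\label{intro}
kP_k^2\ge (k+1)P_{k-1}P_{k+1},\text{ for all }k\ge1 .
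\end{equation}
Minimal repair gives equality for every $k$. The theorem needs no renewal structure. It holds for every homogeneous Markov chain of failure times with a TP$_2$ transition density, and so it covers the steady state and a family of imperfect repair policies that joins relevation to replacement. It follows that, once such a policy is at least as good as a minimal repair process at one stock level, it remains so at all higher levels.

We add two results for replacement by a new unit. For NBU units, the number of renewals is smaller in the convex order than a Poisson variable with exactly the same mean. For a system of independent new components with log-concave densities and means $\mu_j$, the Poisson distribution with mean $\sum_j t/\mu_j$ bounds the shortage probability at every stock level not below that mean, for every $t$.

The closest result to Theorem \ref{main} that we know is combinatorial. Br\"and\'en and Saud Maia Leite (2024) prove that the chain polynomials of a totally nonnegative unitriangular matrix have only real zeros, and real zeros imply \eqref{intro} by Newton's inequalities. Their hypothesis involves the minors of all orders. Its analogue for lifetimes excludes, for instance, the uniform distribution and the gamma distributions with non integer shape. We only use minors of order two. The idea of proving \eqref{intro} by fixing the union of two independent copies is taken from the antipodal pairs property of Kahn and Neiman (2010). The main new step is an inequality for two-colourings of a family of intervals, Lemma \ref{two}.

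Section \ref{S2} describes the policies and the orders. Section \ref{S3} contains the comparisons. In Section \ref{S4} we apply them to minimal repair and Yule processes and prove the bound for systems. Section \ref{S5} gives some conclusions.

The words ``increasing'' and ``decreasing'' are used in the weak sense. We write $\Pi_\lambda$ for a Poisson variable with mean $\lambda$, and $E[Y;A]$ for the expectation of $Y$ on the event $A$. For a lifetime $X$, the residual lifetime $[X-x|X>x]$ is denoted by $X_{(x)}$.

\section{Preliminaries on repair policies, stochastic comparisons and ageing properties}\label{S2}

We consider failure times $0=T'_0<T'_1<T'_2<\cdots$, with $T'_n\to\infty$ a.s., and we denote by $N'(s,t]$ the number of failures in $(s,t]$, with $N'(t)=N'(0,t]$. We say that they follow a \textit{TP$_2$ policy} if they form a Markov chain with a transition density $p(x,y)$, $0\le x<y$, which does not depend on $n$ and satisfies
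\begin{equation}\label{tp2}
p(x,y)\,p(x',y')\ge p(x,y')\,p(x',y),\text{ for all }0\le x<x'<y<y'.
\end{equation}
This means that postponing a failure postpones the next one in the likelihood ratio order.

The main example is the following. Let the units have a log-concave density $f$, as do the gamma and Weibull distributions with shape at least one, and the uniform and truncated normal distributions. Suppose that the initial unit has age $v(0)$ and that, after a failure at time $x$, we install a unit of age $v(x)\ge0$, where $\overline F(v(x))>0$. Then
\[
p(x,y)=\frac{f\big(y-(x-v(x))\big)}{\overline F(v(x))}.
\]
By log-concavity, $f(y-c)f(y'-c')\ge f(y'-c)f(y-c')$ for $c\le c'$ and $y\le y'$. Hence \eqref{tp2} holds whenever $x-v(x)$ is increasing. This includes:
\begin{itemize}
\item[(a)] relevation, $v(x)=x$;
\item[(b)] replacement by a new unit, $v(x)=0$, or by a used unit of a fixed age;
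\item[(c)] the first imperfect repair model of Kijima (1989) with a constant degree of repair, $v(x)=qx$ with $0\le q\le1$.
\end{itemize}
The stationary renewal process is also covered. In that case $p(x,y)=f(y-x)$ for $x>0$ and $p(0,y)=\mu^{-1}\int_0^\infty f(y+a)\,da$, so \eqref{tp2} follows by integration in $a$.

A lifetime $X$ is IFR if its hazard rate is increasing, and NBU [NWU] if $P(X_{(x)}>u)\le[\ge]\,P(X>u)$ for all $u$ and all $x$ with $\overline F(x)>0$. A log-concave density implies the IFR property, and this implies the NBU property.

For non negative integer valued random variables, we write $U\le_{\rm st}V$ if $P(U>k)\le P(V>k)$ for all $k$, and $U\le_{\rm hr}V$ if $P(U\ge k)/P(V\ge k)$ is decreasing in $k$. We write $U\le_{\rm icx}V$ if $E(U-x)_+\le E(V-x)_+$ for all $x$, and $U\le_{\rm cx}V$ if, in addition, $EU=EV$. The last two definitions apply to real variables as well, and they are equivalent to $E\phi(U)\le E\phi(V)$ for all increasing convex, respectively all convex, functions $\phi$ (see Shaked and Shanthikumar, 2007).

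Finally, a variable with mass function $(P_k)_{k\ge0}$ is \textit{ultra log-concave} (ULC) if its support is an interval of integers and \eqref{intro} holds, that is, if $k!P_k$ is a log-concave sequence. A sum of independent ULC variables is ULC (Walkup, 1976; see also Liggett, 1997).

\section{Comparison of the number of failures under relevation and replacement}\label{S3}

We first observe that the IFR property does not suffice for \eqref{intro}.

\begin{Cox}
Consider replacement by a new unit whose hazard rate is $\varepsilon$ on $[0,1)$ and $1$ on $[1,\infty)$, and let $t=1+\varepsilon$. As $\varepsilon\to0$, we have $P(T'_1\le t)\sim2\varepsilon$. For $k\ge2$, we have $P(T'_k\le t)\sim\varepsilon^k/k!$, because the outcomes with a lifetime greater than $1$ contribute $O(\varepsilon^{2k-1})$. Hence $2P_2^2\sim\varepsilon^4/2$ and $3P_1P_3\sim\varepsilon^4$, and $N'(t)$ is not ULC for small $\varepsilon$.
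\end{Cox}

The proof of the main theorem rests on two counting lemmas, for which we need some definitions. A \textit{word} is a finite sequence $\sigma$ of signs $\pm1$. Let $\mathcal I$ be a family of intervals of its index set, each with at least two elements. The word is \textit{proper} for $\mathcal I$ if it is not constant on any $I\in\mathcal I$.

For an integer $d\ge0$, let $[d]=z^{-d}+z^{-d+2}+\cdots+z^{d}$. Let $\mathcal K$ be the set of finite linear combinations, with non negative coefficients, of the Laurent polynomials $z^{-a}[d]$, where $a,d\ge0$ are integers. It has two properties.
\begin{itemize}
\item[(K1)] $\mathcal K$ is closed under products, since $[d][e]=[d+e]+[d+e-2]+\cdots+[|d-e|]$.
\item[(K2)] In any element of $\mathcal K$ and for any $q\ge0$, the coefficient of $z^{q}$ is at most that of $z^{-q}$, since this holds for each $z^{-a}[d]$.
\end{itemize}

\begin{Lem}\label{one}
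Let $\mathcal I$ be a family of intervals of $\{0,\dots,n\}$ as above, and let $Q(z)=\sum z^{\sigma_1+\cdots+\sigma_n}$, where the sum is over the proper words $(\sigma_0,\dots,\sigma_n)$ with $\sigma_0=+1$. Then $Q\in\mathcal K$.
\end{Lem}

\begin{proof}
Let $c_q$ be the coefficient of $z^q$ in $Q$. We prove, by a reflection argument, that
\begin{equation}\label{inter}
c_{-q}\ge c_q\ge c_{-q-2},\text{ for all }q\ge0.
\end{equation}

Fix $h\in\{0,1\}$. To each word with $\sigma_0=+1$, proper or not, we associate the path $u_{-1}=h-1$, $u_i=u_{i-1}+\sigma_i$ for $0\le i\le n$. Consider the class of all such words with given values of $|u_0|,\dots,|u_n|$, where $u_n\ne0$, and let $Z=\{i\ge0:u_i=0\}$. We call $i\in Z$ a \textit{crossing} if $\sigma_i=\sigma_{i+1}$, that is, if the path changes sign at $i$. For each $C\subseteq Z$, the class has exactly one word $\sigma^C$ whose set of crossings is $C$. For $i\notin Z$, $0\le i<n$, the equality $\sigma_i=\sigma_{i+1}$ is equivalent to $|u_{i-1}|\ne|u_{i+1}|$, so it holds for all the words of the class or for none.

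Suppose that $\sigma^C$ is constant on an interval $I$. Then so is $\sigma^{C'}$ for every $C'\supseteq C$. Moreover, the path is strictly monotone on $I$, so $I$ contains at most one pair $\{i,i+1\}$ with $i\in Z$. Therefore either $\sigma^{\emptyset}$, or $\sigma^{\{i\}}$ for some $i\in C$, is already constant on $I$. It follows that the proper words of the class, if there are any, are the words $\sigma^C$ with $C\subseteq Z_0$, where $Z_0=\{i\in Z:\sigma^{\{i\}}\text{ is proper}\}$. In particular, those with an even number of crossings are at least as many as those with an odd number.

If $h=0$, the path starts at $u_{-1}=-1$, and the number of crossings is even exactly when $u_n<0$. Summing over the classes with $|u_n|=q\ge1$, we get $c_{-q}\ge c_q$. If $h=1$, then $u_0=1$, and the number of crossings is even exactly when $u_n>0$. Summing over the classes with $|u_n|=q+1$, we get $c_q\ge c_{-q-2}$. This proves \eqref{inter}.

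Thus $c_q$ decreases along the list $0,-2,2,-4,4,\dots$ if $n$ is even, and along $-1,1,-3,3,\dots$ if $n$ is odd. The sum of $z^q$ over an initial segment of either list has the form $[d]$ or $z^{-1}[d]$. Hence $Q\in\mathcal K$.
\end{proof}

\begin{Lem}\label{two}
Let $\mathcal I$ be a family of intervals of $\{1,\dots,m\}$ as above, and let $a_k$ be the number of proper words with $k$ plus signs. If $1\le i\le j$ and $i+j=m$, then
\[
(j+1)\,a_{j+1}\le i\,a_i .
\]
\end{Lem}

\begin{proof}
For a position $n$, let $R_n(z)$ be the sum of $z^{\sum_{k\ne n}\sigma_k}$ over the proper words with $\sigma_n=+1$. Put $q=j-i+1$. In $\sum_nR_n$, the coefficient of $z^q$ is $(j+1)a_{j+1}$ and the coefficient of $z^{-q}$ is $ia_i$. By (K2), it is enough to write each $R_n$ as an element of $\mathcal K$ plus a Laurent polynomial that is invariant under $z\mapsto1/z$.

\textit{Case 1: $\{n-1,n\}$ or $\{n,n+1\}$ belongs to $\mathcal I$.} The intervals that contain both $n-1$ and $n+1$ impose no further restriction. Hence the parts of the word to the left and to the right of $n$ are restricted separately. Reading each part outwards from $n$, we see that $R_n$ is a product of two polynomials as in Lemma \ref{one}. By (K1), $R_n\in\mathcal K$.

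\textit{Case 2: every interval of $\mathcal I$ that contains $n$ has at least three elements.} We call a proper word with $\sigma_n=+1$ \textit{free} if it remains proper when $\sigma_n$ is changed, and \textit{forced} otherwise. Changing all the signs except $\sigma_n$ is an involution on the free words. Hence their contribution to $R_n$ is invariant under $z\mapsto1/z$.

Given a proper word with $\sigma_n=+1$, let $l\ge0$ and $r\ge0$ be the numbers of consecutive minus signs immediately to the left and to the right of $n$. The word is forced if, and only if, some $I\in\mathcal I$ satisfies $n\in I\subseteq[n-l,n+r]$. This condition depends only on $(l,r)$, and it implies $l+r\ge2$.

Fix a pair $(l,r)$ that occurs for some forced word, and let
\[
B=[b,c]=[n-l-1,\,n+r+1]\cap[1,m].
\]
To prescribe $(l,r)$ is to prescribe the word on $B$. There it has a plus sign at $n$, $l+r$ minus signs, and a plus sign at each of the positions $n-l-1$ and $n+r+1$ that exists. So the word is not constant on $B$, and its signs on $B\setminus\{n\}$ add up to $-a$, for some $a\ge l+r-2\ge0$.

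The intervals of $\mathcal I$ that are contained in $B$, or that meet $B$ in a set on which the word is not constant, impose no restriction outside $B$. Each remaining interval $I$ has points outside $B$ on one side only. If they are on the left, then $\sigma_b=+1$, and the restriction is that the word is not constant on $I\cap[1,b]$. If they are on the right, then $\sigma_c=+1$, and the restriction is that it is not constant on $I\cap[c,m]$. Therefore the words with the given $(l,r)$ contribute $z^{-a}Q_1Q_2$ to $R_n$, where $Q_1$ and $Q_2$ are as in Lemma \ref{one}, and an empty side gives the factor $1$. This product belongs to $\mathcal K$. Summing over $(l,r)$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{The}\label{main}
Under a TP$_2$ policy, $N'(s,t]$ is ULC for all $0\le s<t$. In particular, this holds for units with a log-concave density under any of the policies \textup{(a)--(c)}, and for their stationary renewal process.
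\end{The}

\begin{proof}
Let $P_k=P(N'(s,t]=k)$. We prove that
\begin{equation}\label{goal}
(j+1)P_{j+1}P_{i-1}\le iP_iP_j,\text{ for all }1\le i\le j.
\end{equation}
For $i=j$ this is \eqref{intro}. It also excludes a gap $\{i,\dots,j\}$ in the support.

\textit{Step 1: two copies with a fixed union.} Let $\nu$ be the sum of the distributions of $T'_0,T'_1,\dots$, restricted to $[0,s]$, and put
\[
\alpha(y)=\int p(x,y)\,\nu(dx)\quad(y>s),\qquad \beta(y)=\int_t^\infty p(y,u)\,du\quad (y<t).
\]
Then $\alpha$ is the density of the first failure after $s$, so $P_0=\int_t^\infty\alpha(u)\,du$. For $k\ge1$, the Markov property gives
\[
P_k=\int_{s<y_1<\cdots<y_k<t}\alpha(y_1)p(y_1,y_2)\cdots p(y_{k-1},y_k)\beta(y_k)\,dy .
\]

Let $m=i+j$, and fix $s<y_1<\cdots<y_m<t$ at which $\alpha$ is finite. For $0\le a<b\le m+1$, define $K(a,b)=p(y_a,y_b)$ if $1\le a<b\le m$, and otherwise
\[
K(0,b)=\alpha(y_b),\qquad K(a,m+1)=\beta(y_a),\qquad K(0,m+1)=P_0 .
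\]
From \eqref{tp2}, integrated in $x$ with respect to $\nu$ if $a=0$ and in $y'>t$ if $d=m+1$, we get
\begin{equation}\label{four}
K(a,d)K(b,c)\le K(a,c)K(b,d),\text{ for }0\le a<b<c<d\le m+1.
\end{equation}
For $S\subseteq\{1,\dots,m\}$, let $w(S)$ be the product of $K$ over the pairs of consecutive elements of $\{0\}\cup S\cup\{m+1\}$. For the word $\sigma$ whose plus signs are at $S$, let $W(\sigma)=w(S)w(S^c)$. Sorting the $m$ variables of integration in a product of two probabilities, we obtain
\begin{equation}\label{union}
P_kP_{m-k}=\int_{s<y_1<\cdots<y_m<t}A_k(y)\,dy,
\end{equation}
where $A_k(y)$ is the sum of $W(\sigma)$ over the words with $k$ plus signs.

\textit{Step 2: a product formula for $W$.} For $1\le b\le c\le m$, put
\[
\rho(b,c)=K(b-1,c+1)\prod_{k=b}^{c-1}K(k,k+1).
\]
If $[b,c]$ is a maximal run of equal signs, one of the sets $S$, $S^c$ contains all its points, and the other one jumps from $b-1$ to $c+1$. Hence
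\begin{equation}\label{runs}
W(\sigma)=K(0,1)K(m,m+1)\prod_{\text{maximal runs }[b,c]}\rho(b,c).
\end{equation}
By \eqref{four}, for each $1\le b<c\le m$ we can choose $\theta_{[b,c]}\in[0,1]$ with
\[
K(b-1,c+1)K(b,c)=\theta_{[b,c]}\,K(b-1,c)K(b,c+1).
\]
We claim that
\begin{equation}\label{rho}
\rho(b,c)=\prod_{k=b}^{c}K(k-1,k+1)\prod_{I\subseteq[b,c]}\theta_I ,
\end{equation}
where $I$ ranges over intervals with at least two elements. For $c=b$ and $c=b+1$ this is immediate. For $c\ge b+2$ we use induction on $c-b$ and the identity
\[
\rho(b,c)\rho(b+1,c-1)=\theta_{[b,c]}\,\rho(b,c-1)\rho(b+1,c).
\]
If $\rho(b+1,c-1)>0$, this gives \eqref{rho}. If $\rho(b+1,c-1)=0$, the right-hand side of \eqref{rho} vanishes by the induction hypothesis. So does the left-hand side. Indeed, \eqref{four} gives $\rho(b,c)\le\rho(b,k)\rho(k+1,c)$ for $b\le k<c$, and hence $\rho(b,c)\le\rho(b,b)\rho(b+1,c-1)\rho(c,c)=0$.

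From \eqref{runs} and \eqref{rho}, there is a constant $\kappa\ge0$, which does not depend on $\sigma$, such that
\[
W(\sigma)=\kappa\prod_{I:\ \sigma\text{ is constant on }I}\theta_I .
\]

\textit{Step 3: a random family of intervals.} Form $\mathcal I$ by including each interval $I$ with at least two elements, independently, with probability $1-\theta_I$. Then
\[
W(\sigma)=\kappa\,P(\sigma\text{ is proper for }\mathcal I),
\]
so that $A_k(y)=\kappa\,E[a_k]$ in the notation of Lemma \ref{two}. By that lemma, $(j+1)A_{j+1}(y)\le iA_i(y)$. Integrating in $y$ and using \eqref{union}, we get \eqref{goal}.
\end{proof}

Next, we turn this result into a comparison of policies. A variable $N$ is \textit{mixed Poisson} if $P(N=k)=E[e^{-\Theta}\Theta^k]/k!$ for some non negative random variable $\Theta$, which we assume is not a.s.\ zero. The passage from a log-concave likelihood ratio to stochastic orders is standard (see Whitt, 1985, and Belzunce, Mart\'{\i}nez-Riquelme and Pereda, 2022), and we include the short argument.

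\begin{The}\label{comp}
Let $N'$ be the total number of failures, in a bounded time interval, of finitely many independent components, each one under a TP$_2$ policy. Let $N$ be mixed Poisson. Then $P(N'=k)/P(N=k)$ is log-concave in $k$, and:
\begin{itemize}
\item[a)] If $P(N'>k)\le P(N>k)$ for one $k\ge0$, then the same holds for all larger $k$.
\item[b)] $N'\le_{\rm hr}N\iff N'\le_{\rm st}N\iff P(N'=0)\ge P(N=0)$.
\item[c)] $N'\le_{\rm icx}N\iff EN'\le EN$. In particular, $N'\le_{\rm cx}\Pi_{EN'}$.
\end{itemize}
\end{The}

\begin{proof}
By Theorem \ref{main} and the closure under sums, $N'$ is ULC. By the Cauchy--Schwarz inequality, the positive sequence $k!P(N=k)$ is log-convex. Hence $\ell_k=P(N'=k)/P(N=k)$ is log-concave, and $\{k:\ell_k\ge1\}$ is an interval. Put
\[
D_k=P(N'>k)-P(N>k)=\sum_{j\le k}(1-\ell_j)P(N=j).
\]

a) If $D_k\le0$, then $\ell_j\ge1$ for some $j\le k$. From $k$ on, the sequence $D$ therefore first decreases and then increases. Since its limit is $0$, it stays non positive.

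b) The implications from left to right are clear. If $\ell_0\ge1$, then $D_0\le0$, and a) gives $N'\le_{\rm st}N$. The hazard rate order is equivalent to $\ell_k\ge P(N'\ge k)/P(N\ge k)$ for all $k$. If $\ell_k\ge1$, this follows from the stochastic order. If $\ell_k<1\le\ell_0$, then $\ell$ is decreasing from $k$ on, and the right-hand side is an average of $\ell_k,\ell_{k+1},\dots$.

c) We have $E(N'-k)_+-E(N-k)_+=\sum_{j\ge k}D_j$. By a), the positive terms of $D$ come first. So all these sums are non positive if, and only if, the one with $k=0$ is.
\end{proof}

For replacement by a new unit, the last conclusion in c) remains valid under the NBU property, although ultra log-concavity may fail.

\begin{The}\label{nbu}
Let $N'$ be the ordinary renewal process of a continuous NBU \textup{[}NWU\textup{]} lifetime $X$, and let $M(t)=EN'(t)$. Then
\[
N'(t)\le_{\rm cx}[\ge_{\rm cx}]\ \Pi_{M(t)},\text{ for all }t\ge0 .
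\]
\end{The}

\begin{proof}
We treat the NBU case. In the NWU case all the estimates are reversed. Let $U=1+M$ on $[0,\infty)$ and $U=0$ on $(-\infty,0)$. The renewal equation says that $U(w)-EU(w-X)=1$ for $w\ge0$. Let $\xi$ be a standard exponential variable independent of $X$. For a fixed $t$, define
\[
Y=M(t)-M(t-X)\ \text{ if }X\le t,\qquad Y=M(t)+\xi\ \text{ if }X>t.
\]
Then $E[Y|X]=U(t)-U(t-X)$, and $EY=1$.

For $0\le y<M(t)$, let $x$ be the largest point of $[0,t]$ with $M(t)-M(t-x)=y$, which exists because $M$ is continuous. Then $\{Y>y\}=\{X>x\}$. If this event has positive probability, the NBU property gives, with $w=t-x$,
\[
E[Y-y|Y>y]=U(w)-EU(w-X_{(x)})\le U(w)-EU(w-X)=1 .
\]
Thus $E(Y-y)_+\le P(Y>y)$, and for $y\ge M(t)$ this holds with equality. Integrating this differential inequality, we get $E(Y-y)_+\le e^{-y}$ for $y\ge0$. Hence $Y\le_{\rm cx}\xi$.

Let $\Gamma_k$ be a sum of $k$ independent standard exponential variables. The function $\psi_k(\lambda)=E(\lambda-\Gamma_k)_+$ is convex on $\mathbb R$, vanishes for $\lambda\le0$, and equals $E(\Pi_\lambda-k)_+$ for $\lambda\ge0$. We show by induction on $k$ that $E(N'(t)-k)_+\le\psi_k(M(t))$ for all $t$. There is equality for $k=0$. Conditioning on the first failure and using the induction hypothesis, we get
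\[
E(N'(t)-k-1)_+\le E\psi_k(M(t)-Y)\le E\psi_k(M(t)-\xi)=\psi_{k+1}(M(t)).\qedhere
\]
\end{proof}

\section{Applications}\label{S4}

\subsection{Minimal repair and generalized Yule birth processes}

Under minimal repair, the number of failures in an interval is Poisson, whatever the ageing properties of the unit. In a generalized Yule birth process, with intensity $(i+1)r(t)$ in state $i$, the number of failures in $[0,t]$ is geometric, and hence mixed Poisson. Theorem \ref{comp} therefore compares a TP$_2$ policy with any process of these two kinds. No relation between the lifetimes used by the two policies is needed. The probability of no failure decides the stochastic order, and the mean decides the increasing convex order.

Part a) can also be stated in terms of failure times. For a TP$_2$ policy that starts with a new unit, define $L_n(t)\in[0,\infty]$ by
\[
P(T'_n\le t)=P(\Pi_{L_n(t)}\ge n),
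\]
with $\Pi_\infty=\infty$. This is the cumulative hazard that a minimally repaired unit should have for its $n$-th failure time to be distributed as $T'_n$, and $L_1=\Lambda$. For replacement by identically distributed new units, the univariate comparison of Belzunce et al.\ (2026) reads $L_n\le L_1$. Taking $N=\Pi_{L_n(t)}$ and $k=n-1$ in Theorem \ref{comp} a), the cases $L_n(t)\in\{0,\infty\}$ being trivial, we obtain
\[
\Lambda(t)=L_1(t)\ge L_2(t)\ge L_3(t)\ge\cdots,\text{ for all }t>0 .
\]
Hence the distribution of any one failure time gives a Poisson bound for all the later ones.

\subsection{Spares for a system of different components}

The failures of a large system are usually treated as a Poisson process with the long-run failure rate, following the limit theorem of Drenick (1960). By Theorem \ref{comp} a), if the components have log-concave densities, the stock levels at which this approximation is conservative form an upper interval. The next result shows that, for new components, this interval contains every level from the Poisson mean on. For sums of Bernoulli variables, the corresponding inequality follows from Hoeffding (1956); see also Anderson and Samuels (1967). The interpolation by thinning in the last step is the one used by Johnson (2007) for the entropy.

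\begin{The}\label{sys}
Consider $c$ independent components which are new at time $0$ and are replaced by new ones upon failure. Suppose that the lifetimes of component $j$ have a log-concave density with mean $\mu_j$. Let $N'$ be the total number of failures in $[0,t]$, $t>0$, and let $\lambda=\sum_jt/\mu_j$. Then
\[
P(N'>k)\le P(\Pi_\lambda>k),\text{ for all integers }k\ge\lambda .
\]
\end{The}

\begin{proof}
We say that a variable with finite mean and mass function $(P_k)$ has property $H(\lambda)$ if there is a decreasing sequence $(\delta_k)_{k\ge1}$ in $[0,1]$ such that
\begin{equation}\label{H}
(k+1)(1-\delta_{k+1})P_{k+1}\le(\lambda-k\delta_k)P_k,\text{ for all }k\ge0,
\end{equation}
where $k\delta_k=0$ for $k=0$. The variable $\Pi_\lambda$ has this property with $\delta_k=0$.

\textit{Step 1: the count of one component has property $H(t/\mu)$.} We may take $\mu=1$. Let $X$ be the lifetime, $r$ its hazard rate and $e$ its mean residual life. Since $X$ is IFR, $e$ is decreasing and at most $1$. Let $S_k$ be the $k$-th failure time, and put $J_k=E[k-S_k;S_k\le t]$. We also have $J_k=E[k+1-S_{k+1};S_k\le t]$. Hence, as $e\le 1$,
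\begin{equation}\label{J}
J_{k+1}-J_k=E[S_{k+1}-k-1;\,S_k\le t<S_{k+1}]\le(t-k)P_k .
\end{equation}
Let $\varphi(x)=E[1-X;X\le x]$ and $h(x)=P(S_1\le x<S_2)$. For $k\ge1$, the exchangeability of the lifetimes gives
\[
J_k=kE\varphi(t-S_{k-1}),\qquad P_k=Eh(t-S_{k-1}).
\]

We claim that $\varphi=\zeta h$ for a decreasing function $\zeta$ with values in $[0,1]$. The function $g=\Lambda^{-1}$ is concave and continuously differentiable, and maps $(0,\infty)$ onto the interior of the support. There, $\varphi(x)=\overline F(x)(x+e(x)-1)=\overline F(x)\int_0^xe\,d\Lambda$. A change of variable gives
\[
\varphi(g(a))=a\exp(-a)\int_0^1e(g(ua))\,du,\qquad h(g(a))=a\exp(-a)\int_0^1\exp\Delta(u,a)\,du,
\]
where $\Delta(u,a)=(1-u)a-\Lambda\big(g(a)-g(ua)\big)$. The first integral is at most $1$ and decreasing in $a$. By the NBU property, $\Delta\ge0$. By concavity, the derivative of $g(a)-g(ua)$ in $a$ is at most $(1-u)g'(a)$, while the slope of $\Lambda$ on $[0,g(a)]$ lies between $0$ and $r(g(a))=1/g'(a)$. So $\Delta$ is increasing in $a$, and the second integral is at least $1$ and increasing. The claim follows, with $\zeta=1$ to the left of the interior of the support and $\zeta=0$ to its right.

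If $P_k>0$, then $J_k/(kP_k)$ is the mean of the increasing function $\zeta(t-\cdot)$ under the distribution of $S_{k-1}$ weighted by $h(t-\cdot)$. The variables $S_k$ increase in the likelihood ratio order, because $S_0=0$ and the other ones have log-concave densities. This order is preserved by a common weight. Hence $\delta_k=1-J_k/(kP_k)$ lies in $[0,1]$ and is decreasing on the support of $(P_k)$, which is an interval by Theorem \ref{main}. Put $\delta_k=1$ to its left and $\delta_k=0$ to its right. Then $J_k=k(1-\delta_k)P_k$ for all $k$, and \eqref{J} is \eqref{H} with $\lambda=t$.

\textit{Step 2: thinning.} Let $V$ have property $H(\lambda)$ and generating function $G$. For $0<\tau<1$, let $\widetilde V$ be binomial with parameters $V$ and $\tau$, given $V$. We show that $\widetilde V$ has property $H(\tau\lambda)$. With $\Xi(z)=\sum_{k\ge1}k\delta_kP_kz^{k-1}$, condition \eqref{H} says that $\lambda G-G'+(1-z)\Xi$ has non negative coefficients. Replacing $z$ by $1-\tau+\tau z$ and multiplying by $\tau$, we find that the same is true of
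\[
\tau\lambda\widetilde G(z)-\widetilde G'(z)+(1-z)\,\tau^2\,\Xi(1-\tau+\tau z),
\]
where $\widetilde G$ is the generating function of $\widetilde V$. The coefficient of $z^{l-1}$ in $\tau^2\Xi(1-\tau+\tau z)$ is $l\tilde\delta_lP(\widetilde V=l)$, where $\tilde\delta_l=\tau E[\delta_V|\widetilde V=l]$, and $\tilde\delta_l=0$ beyond the support. This sequence is decreasing, because $[V|\widetilde V=l]$ increases with $l$ in the likelihood ratio order.

\textit{Step 3: sums.} Let $V_0,\dots,V_c$ be independent. Suppose that $V_j$ has property $H(\lambda_j)$ with a sequence $\delta^j$, and that $V_0$ is Poisson, with $\lambda_0>0$ and $\delta^0=0$. Let $V=\sum_jV_j$ and $\lambda=\sum_j\lambda_j$. We show that
\begin{equation}\label{local}
(k+1)P(V=k+1)\le\lambda P(V=k),\text{ for }k\ge\lambda .
\end{equation}
Let $\pi$ be the joint mass function, let $\mathbf e_j$ be the unit vectors, and put $b(\omega)=\lambda-\sum_j\omega_j\delta^j_{\omega_j}$. By \eqref{H}, $b(\omega)\ge\lambda_0>0$ whenever $\pi(\omega)>0$, and
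\[
\sum_j(\eta_j+1)(1-\delta^j_{\eta_j+1})\,\pi(\eta+\mathbf e_j)\le b(\eta)\pi(\eta),\text{ for all }\eta .
\]
If $\pi(\eta)=0$, all the terms on the left vanish. Otherwise we divide by $b(\eta)$. Since $\delta^j$ is decreasing, $b(\eta)\le b(\eta+\mathbf e_j)+\delta^j_{\eta_j+1}$. Summing over the vectors $\eta$ with total $k$, we get
\[
P(V=k)\ge\sum_\omega\pi(\omega)\sum_{j:\,\omega_j\ge1}\omega_j\,\frac{1-\delta^j_{\omega_j}}{b(\omega)+\delta^j_{\omega_j}},
\]
where $\omega$ ranges over the vectors with total $k+1$ and $\pi(\omega)>0$. Let $\bar\delta=\sum_j\omega_j\delta^j_{\omega_j}/(k+1)$. The function $x\mapsto(1-x)/(b(\omega)+x)$ is convex on $[0,1]$, so the inner sum is at least $(k+1)(1-\bar\delta)/(b(\omega)+\bar\delta)$. For $k\ge\lambda$,
\[
0<b(\omega)+\bar\delta=\lambda-k\bar\delta\le\lambda(1-\bar\delta).
\]
Hence the inner sum is at least $(k+1)/\lambda$, which proves \eqref{local}.

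\textit{Step 4: interpolation.} Let $V^\tau$ be obtained by thinning the count of each component with probability $\tau$, adding these variables, and adding an independent $\Pi_{(1-\tau)\lambda}$. Then $V^0$ is distributed as $\Pi_\lambda$ and $V^1$ as $N'$. If $G$ is now the generating function of $N'$, that of $V^\tau$ is $G_\tau(z)=G(1-\tau+\tau z)\exp\{(1-\tau)\lambda(z-1)\}$, and
\[
\tau\,\partial_\tau G_\tau=(z-1)(\partial_zG_\tau-\lambda G_\tau).
\]
Since $(G_\tau(z)-1)/(z-1)=\sum_kP(V^\tau>k)z^k$, this means that
\[
\tau\frac{d}{d\tau}P(V^\tau>k)=(k+1)P(V^\tau=k+1)-\lambda P(V^\tau=k).
\]
By Steps 1--3, the right-hand side is non positive for $k\ge\lambda$ and $0<\tau<1$. The result follows by continuity at $\tau=0$ and $\tau=1$.
\end{proof}

The system may also contain minimally repaired components with arbitrary continuous lifetimes. Their counts are Poisson, so the same proof applies if each one contributes its cumulative hazard at $t$ to $\lambda$.

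\section{Conclusions}\label{S5}

For units with a log-concave density, the number of failures under replacement, and under the intermediate policies of Section \ref{S2}, is log-concave with respect to the number of failures under minimal repair. This holds in every time interval and for every system of independent components. As a consequence, the preferred policy changes at most once as the stock of spares grows, and each of the orders in Theorem \ref{comp} is decided by a single inequality.

Two questions remain open. Ultra log-concavity fails for some IFR units, but we do not know whether the single crossing in Theorem \ref{comp} a) holds for all of them. We have also not proved Theorem \ref{sys} for components in the steady state, or with the exact mean $EN'$ in place of $\lambda$.

\end{document}
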